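# Reflecting Exactly Half the Dimensions: A Zero–One Law for Tied Word Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Assylbekov and Takhanov proposed to obtain context vectors by reflecting word vectors in half the dimensions, which halves the number of parameters. We show that neither this rule nor any other linear tying is guaranteed to preserve a positive fraction of what the untied model learns. For infinitely many $d$ we construct corpora on which reflecting $d$ out of $2d$ dimensions captures almost all the mutual information between a word and its context. With only $d-1$ reflected dimensions, almost none is captured, however many unreflected dimensions are added. The same holds with the two roles exchanged. An untied model of dimension $d$ already captures about half of the information. The proof applies the multidimensional Szemerédi theorem to incidences between points and polynomial curves.

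## 1. Introduction and Main Result

Models such as word2vec (Mikolov et al., 2013) store a word vector and a context vector for every word. Tying the two saves memory, and one would like to know what it costs. A natural hope is that the cost is gradual, so that a slightly wrong tying rule or a slightly smaller dimension loses only part of the fit. We show that it can lose essentially everything.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x^\pm=\max(\pm x,0)$. Vectors and matrices are bold, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The *index* $\operatorname{ind}(\mathbf M)$ of a square matrix is the smaller of the numbers of positive and of negative eigenvalues of $\mathbf M+\mathbf M^\top$. It does not increase under $\mathbf M\mapsto\mathbf A^\top\mathbf M\mathbf A$, and in particular when passing to a principal submatrix.

We work in the following setting.

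**Assumption 1.** *A corpus is a symmetric probability distribution $p(i,j)$ on pairs of words from a finite vocabulary, with positive marginals $p_i$.*

Every such distribution describes adjacent words in a stationary text, namely the Markov chain with transition probabilities $p(i,j)/p_j$.

**Assumption 2.** *A model of dimension $m$ consists of vectors $\mathbf w_i,\mathbf c_i\in\mathbb R^m$ and biases $b_i\in\mathbb R$. It predicts*

$$q(i\mid j)=\frac{p_i\,e^{M_{ij}+b_i}}{Z_j},\qquad M_{ij}=\mathbf w_j^\top\mathbf c_i,$$

*where $Z_j$ is the normalizing constant.*

With zero biases this is the conditional model of Assylbekov and Takhanov (2019). Allowing biases only strengthens our lower bound. The *gain* of a model is its improvement in log-likelihood over the unigram model:

$$G=\sum_{i,j}p(i,j)\ln\frac{q(i\mid j)}{p_i}\ \le\ \mathrm{MI}:=\sum_{i,j}p(i,j)\ln\frac{p(i,j)}{p_ip_j}.$$

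We compare three kinds of models.

- A *reflection model of type $(l,l')$* has $\mathbf c_i=\operatorname{diag}(\mathbf I_l,-\mathbf I_{l'})\mathbf w_i$. Here $\operatorname{ind}(\mathbf M)\le\min(l,l')$.
- A *linearly tied* model has $\mathbf c_i=\mathbf Q\mathbf w_i$ for an arbitrary matrix $\mathbf Q$. Here $\mathbf M+\mathbf M^\top$ has rank at most $m$, so $\operatorname{ind}(\mathbf M)\le m/2$.
- An *untied* model has no constraint. Here $\operatorname{ind}(\mathbf M)\le m$, because

$$2(M_{ij}+M_{ji})=(\mathbf w_i+\mathbf c_i)^\top(\mathbf w_j+\mathbf c_j)-(\mathbf w_i-\mathbf c_i)^\top(\mathbf w_j-\mathbf c_j).\tag{1}$$

Press and Wolf (2017) found that $\mathbf Q=\mathbf I$ harms word2vec, and Gulordava et al. (2018) learned $\mathbf Q$ from data. Assylbekov and Takhanov (2019) argued from a Gaussian prior that $\mathbf Q$ should flip about half the coordinates. We do not rely on that argument. Their hypotheses do not exclude $\mathbf Q=\mathbf I$, and in fixed dimension the limiting eigenvalue distribution of $\mathbf M$ is a point mass at zero for every choice of signs. Chanpuriya et al. (2023) showed that symmetric models with attracting and repelling coordinates reproduce exact logistic factorizations of graphs with a constant factor more dimensions.

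The closest lower bounds are of three kinds. First, Sun et al. (2026) compute the squared-error cost of a shared, positive semidefinite factorization. For symmetric targets this cost disappears once signs can be chosen, by the Eckart–Young theorem, and dropping one of $m$ dimensions loses at most a fraction $1/m$ of the explained sum of squares. Second, the softmax bottleneck of Yang et al. (2018) and the dimension threshold of Zucchet et al. (2026) obstruct exact representation, which leaves room for a smaller model to capture much of the information. Third, Arvanitakis et al. (2026) prove a collapse for a different objective: triplet constraints satisfiable in dimension $D$ can force accuracy at most $\frac12+\varepsilon$ in dimension of order $\varepsilon^2D$.

In our main result, a single coordinate separates almost perfect prediction from collapse.

**Theorem 1.** *For every integer $k\ge2$ there is an integer $d$ with $2k\le d\le3k$ such that, for every $\varepsilon\in(0,1)$, there is a corpus with $\mathrm{MI}\ge1/\varepsilon$ on which*

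*(a) some reflection model of type $(d,d)$, without biases, has $G\ge(1-\varepsilon)\,\mathrm{MI}$;*

*(b) some untied model of dimension $d$, without biases, has $G\ge(\frac12-\varepsilon)\,\mathrm{MI}$;*

*(c) every model with $\operatorname{ind}(\mathbf M)<d$, in any dimension, has $G\le\varepsilon\,\mathrm{MI}$.*

Thus the best model of type $(l,l')$ captures almost everything if $\min(l,l')\ge d$, and almost nothing otherwise. In dimension $2d$, reflecting exactly half the coordinates is the only useful choice. For untied models, passing from dimension $d$ to $d-1$ reduces the captured fraction from at least $\frac12-\varepsilon$ to at most $\varepsilon$.

## 2. Proof of Theorem 1

The words of our corpus are points and curves, and its information lies in their incidences. We define $d$ as the rank needed to represent all finite incidence patterns, which gives (a) and (b). For (c), a model with noticeable gain must assign nearly equal high scores to a positive fraction of the incidences. Szemerédi's theorem finds any prescribed pattern among these, and the pattern forces index at least $d$.

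### 2.1 The critical dimension

Fix $k\ge2$. A *curve* is an integer polynomial of degree less than $k$, identified with its coefficient vector. The *configuration* $\Gamma(K,N)$ has curves and points

$$\mathcal F=[N]^k,\qquad \mathcal U=\{(x,f(x)):x\in[K],\ f\in\mathcal F\}.$$

A point $(x,y)$ and a curve $f$ are *incident* if $y=f(x)$. For $k=2$ this is the standard point–line grid (see Elekes, 2002).

Given an integer $x_0$, integers $s,t\ge1$ and a curve $f_0$, put $\tilde g(z)=s^{k-1}g((z-x_0)/s)$ and consider the map

$$(x,y)\mapsto\big(x_0+sx,\ f_0(x_0+sx)+ts^{k-1}y\big),\qquad g\mapsto f_0+t\tilde g.\tag{2}$$

It is injective and multiplies $y-g(x)$ by $ts^{k-1}$, so it preserves both incidence and non-incidence. Suppose it sends the abscissas and curves of one configuration to abscissas and curves of another. Then it also sends points to points, since every point lies on a curve. We call the image a *copy*.

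A *$\gamma$-realization* of a configuration is a matrix $\mathbf C\in\mathbb R^{\mathcal U\times\mathcal F}$ with $|C_{uf}-1|\le\gamma$ on incident pairs and $C_{uf}\le\gamma$ on all other pairs. **Let $d$ be the least integer such that every $\Gamma(K,N)$ has a $\gamma$-realization of rank at most $d$ for every $\gamma>0$.**

The next lemma uses two classical devices: squaring an equation, and the Radon bound for neighborly polytopes.

**Lemma 1.** $2k\le d\le3k$.

*Proof.* The matrix with entries $1-(y-f(x))^2$ is a $\gamma$-realization for all $\gamma>0$. Its columns lie in the span of the $3k$ functions $y^2$, $yx^a$ ($0\le a<k$) and $x^a$ ($0\le a\le2k-2$).

For the lower bound, take the points $(x,x^k)$ with $x\in[2k+1]$. For $\mathcal A\subset[2k+1]$ with $|\mathcal A|\le k$, the curve

$$z^k-z^{k-|\mathcal A|}\prod_{a\in\mathcal A}(z-a)$$

passes through exactly those points with $x\in\mathcal A$. After we add a fixed curve with large coefficients, as in (2), all these points and curves lie in one configuration.

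Suppose it has a $\frac13$-realization of rank at most $2k-1$. By Radon's theorem, the $2k+1$ rows of our points split into two sets with intersecting convex hulls. Let $\mathcal A$ be the smaller set. In the column of its curve, its rows are at least $\frac23$ and the other rows are at most $\frac13$. This is a contradiction. ∎

We need a robust form of the minimality of $d$.

**Lemma 2.** *There is $\gamma>0$ such that for every $A>0$ some $\Gamma(K_1,N_1)$ with $K_1,N_1\ge2$ has the following property. If $\mathbf C$ is a $\gamma$-realization of it and $\operatorname{rank}\mathbf C'<d$, then $\|\mathbf C-\mathbf C'\|_F^2>AN_1^k$.*

*Proof.* By minimality, there are $\gamma>0$ and $\Gamma(K_0,N_0)$ with no $2\gamma$-realization of rank less than $d$. Take an integer $r\ge2$ and put $K_1=rK_0$. Apply (2) with $s=t=1$ and $x_0\in\{0,K_0,\dots,(r-1)K_0\}$. If $N_1$ is large, then for each such $x_0$ at least $N_1^k/2$ choices of $f_0$ give a copy in $\Gamma(K_1,N_1)$.

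Every copy contains an entry with $|C_{uf}-C'_{uf}|>\gamma$, since otherwise $\mathbf C'$ would restrict to a $2\gamma$-realization. An entry belongs to at most $N_0^k$ copies, because $u$ determines $x_0$ and then $f$ leaves at most $N_0^k$ choices of $f_0$. Hence

$$\|\mathbf C-\mathbf C'\|_F^2\ge\frac{\gamma^2rN_1^k}{2N_0^k},$$

and it suffices to take $r$ large. ∎

### 2.2 Dense sets of incidences contain random copies

We use the multidimensional Szemerédi theorem of Furstenberg and Katznelson (1978), whose one-dimensional case is due to Szemerédi (1975):

*For every finite $\mathcal B\subset\mathbb Z^k$, every $\delta>0$ and all large $N$, each $\mathcal A\subset[N]^k$ of density at least $\delta$ contains a set $z+t\mathcal B$ with $z\in\mathbb Z^k$ and an integer $t\ge1$.*

For $|\mathcal B|\ge2$, the averaging argument of Varnavides (1959) gives at least $cN^{k+1}$ such pairs $(z,t)$, where $c=c(\mathcal B,\delta)>0$. We recall the argument. Choose $R$ so that the theorem applies to $[R]^k$ with density $\delta'=\delta/2^{k+1}$. For each $s\le N/R$, consider the grids $v+s[R]^k$ with $v\in\{1-N,\dots,N\}^k$. The average density of $\mathcal A$ in them is $|\mathcal A|/(2N)^k\ge2\delta'$, so a fraction at least $\delta'$ of them have density at least $\delta'$. Each such grid yields a pair $(v+sz',st')$, where $(z',t')$ belongs to a finite set independent of $N$. For fixed $(z',t')$ this pair determines $(v,s)$, and the count follows.

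Let $\pi$ be the uniform distribution on the incident pairs of $\Gamma(K,N)$, with marginals $\mu$ on points and $\nu$ on curves. Then $\nu$ is uniform. If $\rho(u)$ is the fraction of curves through $u$, then

$$\mu(u)=\frac{\rho(u)}K,\qquad N^{-k}\le\rho(u)\le\frac1N,\qquad|\mathcal U|\le kK^kN.\tag{3}$$

The bound $\rho(u)\le1/N$ holds because the other coefficients of a curve through $u$ determine its constant term.

**Lemma 3.** *Given $\Gamma_1=\Gamma(K_1,N_1)$ with $K_1,N_1\ge2$ and $\delta>0$, there are $K$ and $B\ge1$ such that the following holds for all large $N$. For every set $\mathcal E$ of incident pairs of $\Gamma(K,N)$ with $\pi(\mathcal E)\ge\delta$, there is a random copy of $\Gamma_1$ whose incident pairs all lie in $\mathcal E$, and in which*

- *the image of each point has law at most $B\mu$, and that of each curve at most $B\nu$;*
- *the image of each pair of distinct points has law at most $B\,\mu\otimes\mu$;*
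- *the image of each non-incident point–curve pair has law at most $B\,\mu\otimes\nu$.*

*Proof.* Choose $K$ so that every subset of $[K]$ of density at least $\delta/4$ contains a $K_1$-term arithmetic progression. Delete from $\mathcal E$ all pairs whose point has $\mu(u)<\delta/(2kK^kN)$. By (3), measure at least $\delta/2$ remains.

Call $x$ *good* for $f$ if the pair $((x,f(x)),f)$ remains. A fraction at least $\delta/4$ of the curves have at least $\delta K/4$ good abscissas, and hence a good progression. There are at most $K^2$ progressions. So one of them, $x_0+s[K_1]$, is good for every curve in a set $\mathcal A$ of density at least $\delta/(4K^2)$.

Let $\mathcal B=\{\tilde g:g\in[N_1]^k\}$, and let $\Omega$ be the set of pairs $(f_0,t)$ with $t\ge1$ and $f_0+t\mathcal B\subset\mathcal A$. Then $|\Omega|\ge cN^{k+1}$. The constant $c$ can be chosen independently of $\mathcal E$, as there are finitely many progressions. Since $|\mathcal B|\ge2$, we have $t\le N$, so $\Omega$ lies in a box of side $O(N)$. Draw $(f_0,t)$ uniformly from $\Omega$ and apply (2). All incident pairs of the resulting copy lie in $\mathcal E$.

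A linear map of rank $r$ takes any given value on $O(N^{k+1-r})$ lattice points of the box, hence with probability $O(N^{-r})$. The abscissas of the image points are fixed. Their ordinates and the image curves are linear in $(f_0,t)$, with the following ranks.

- One point gives rank $1$, and one curve gives rank $k$.
- Two distinct points give rank $2$. If their abscissas differ, this holds because $k\ge2$. Otherwise the difference of their ordinates is a nonzero multiple of $t$.
- A non-incident pair gives rank $k+1$, since its image determines $ts^{k-1}(y-g(x))$, hence $t$, hence $f_0$.

Every point that occurs has $\mu(u)\ge\delta/(2kK^kN)$, and $\nu(f)=N^{-k}$. The stated bounds follow. ∎

**Remark.** Two curves of the copy do not behave like independent curves, since their difference lies on a fixed line. Lemma 4 will control these pairs.

### 2.3 Matrices of small index

**Lemma 4.** *Let $\mathbf X$ be a symmetric $n\times n$ matrix with $\operatorname{ind}(\mathbf X)<d$, and suppose that $n^{-2}\sum_{i,j}|X_{ij}|\le\kappa^2/(4d^2)$ for some $\kappa>0$. Then one can delete at most $2\kappa n$ elements of $[n]$ so that all remaining $i,j$ satisfy*

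$$|X_{ij}|\le2+\max(|X_{ii}|,|X_{jj}|).$$

*Proof.* Take a maximal family of disjoint pairs that violate the inequality. If it has at most $\kappa n$ pairs, delete their elements.

Otherwise, draw $d$ of its pairs independently and uniformly, and form the corresponding $2d\times2d$ matrix of entries of $\mathbf X$, allowing repetitions. Each element is drawn in a given position with probability at most $1/(\kappa n)$. So the entries linking different draws have expected total absolute value at most $4d^2(\kappa n)^{-2}\sum|X_{ij}|\le1$. Fix an outcome in which this total is at most $1$.

Each of the $d$ diagonal $2\times2$ blocks has one eigenvalue above $2$ and one below $-2$. By Weyl's inequality, the whole matrix has index $d$, a contradiction. ∎

**Lemma 5.** *Let $\Lambda>0$, and let*

$$\mathbf X=\begin{pmatrix}\mathbf X_1&\mathbf C\\ \mathbf C^\top&\mathbf X_2\end{pmatrix}$$

*be symmetric with $\operatorname{ind}(\mathbf X)<d$. Suppose that $\|\mathbf X_1\|\le\Lambda$ and that $\mathbf X_2$ is $n\times n$ with entries in $[-\Lambda,\Lambda]$. Then some $\mathbf C'$ of rank less than $d$ satisfies $\|\mathbf C-\mathbf C'\|_F^2\le(d+1)\Lambda^2n$.*

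*Proof.* Replacing $\mathbf X$ by $-\mathbf X$ if necessary, assume that it has fewer than $d$ negative eigenvalues. Then so does $\mathbf X_2$, and each eigenvalue of $\mathbf X_2$ is at least $-\Lambda n$. Since $\operatorname{Tr}\mathbf X_2\le\Lambda n$, the positive semidefinite part $\mathbf X_2^+$ has trace at most $d\Lambda n$.

Put $\mathbf H=\mathbf X_2^++\Lambda\mathbf I$ and $\mathbf D=\Lambda^{-1/2}\mathbf C\mathbf H^{-1/2}$. Then

$$\mathbf X\preceq\begin{pmatrix}\Lambda\mathbf I&\mathbf C\\ \mathbf C^\top&\mathbf H\end{pmatrix},\quad\text{which is congruent to}\quad\begin{pmatrix}\mathbf I&\mathbf D\\ \mathbf D^\top&\mathbf I\end{pmatrix}.$$

The last matrix has one negative eigenvalue for each singular value of $\mathbf D$ above $1$, so there are fewer than $d$ such singular values. Hence $\|\mathbf D-\mathbf D'\|\le1$ for some $\mathbf D'$ of rank less than $d$. With $\mathbf C'=\Lambda^{1/2}\mathbf D'\mathbf H^{1/2}$ we obtain

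$$\|\mathbf C-\mathbf C'\|_F^2\le\Lambda\operatorname{Tr}\mathbf H\le(d+1)\Lambda^2n.\qquad∎$$

### 2.4 The corpus and the models that fit it

Given $\varepsilon$, choose constants in the following order.

1. Put $\beta=\varepsilon/(4k)$, $\kappa=\varepsilon/100$ and $\Lambda=2+350/(\beta\varepsilon)$.
2. Take $\gamma$ and $\Gamma_1$ from Lemma 2 with $A=16(d+1)\Lambda^2/\varepsilon^2$. Let $\Gamma_1$ have $n_U$ points and $n_F$ curves.
3. Put $\tau=\min\{\varepsilon\gamma/16,\ 1/(2n_U)\}$ and $\delta=\varepsilon\tau/30$. Take $K$ and $B$ from Lemma 3.
4. Take $\eta\in(0,\frac16]$ with $28\eta\le\kappa^2/(4d^2)$ and $56B(n_U+n_F)^2\eta\le\tau$.

Finally, let $N$ be large and put $L=\ln N$. All $O(1)$ and $o(1)$ terms below refer to $N\to\infty$. They may depend on the constants above, but never on the model.

The vocabulary has three classes: the points $\mathcal U$ of $\Gamma(K,N)$, its curves $\mathcal F$, and one extra word $\star$. Put $\lambda_u=\mu(u)$, $\lambda_f=\nu(f)$ and $\lambda_\star=1$. The corpus is

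$$p=(1-\eta-\eta\beta)\,p^{(0)}+\eta\,p^{(1)}+\eta\beta\,p^{(2)},$$

with the following symmetric components.

- *Background* $p^{(0)}$: choose uniformly one of the seven ordered pairs of classes other than $(\mathcal U,\mathcal F)$ and $(\mathcal F,\mathcal U)$. Draw the two words independently from these classes according to $\lambda$.
- *Incidence* $p^{(1)}$: draw a pair from $\pi$ and order it at random.
- *Repetition* $p^{(2)}$: draw $i$ from $(\mu+\nu)/2$ and output $(i,i)$.

We write $\mathrm E_0,\mathrm E_1,\mathrm E_2$ for expectations under these components. Within each class, $p_i$ is proportional to $\lambda_i$, and each class has mass at least $2/7$. Hence $\lambda_i/4\le p_i\le\lambda_i$.

**Lemma 6.** *Let $S_{ij}\in[-\infty,\infty)$ satisfy $\sum_ip_ie^{S_{ij}}=1$ for all $j$. Then*

$$\sum_{i,j}\lambda_i\lambda_je^{S_{ij}}\le16,\quad \mathrm E_0S^+\le3,\quad \mathrm E_1(S-L)^+=O(1),\quad S_{ii}\le kL+O(1).\tag{4}$$

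*Consequently,*

$$\sum_{i,j}p(i,j)S_{ij}^+\le(1+\varepsilon/4)\,\eta L+O(1).\tag{5}$$

*Proof.* The first bound follows from $\lambda_i\le4p_i$. It gives $\mathrm E_0S^+\le\mathrm E_0e^S\le16/7$. The fourth follows from $e^{S_{ii}}\le1/p_i\le4KN^k$.

For the third, put $h(u)=-\ln\rho(u)\ge L$. On incident pairs, $\pi(u,f)=\lambda_u\lambda_fe^{h(u)}$, and

$$(S-L)^+\le e^{S-h}+(h-L).$$

The first term has $\pi$-mean at most $16$, for either order of the pair. The mean of $h$ is the conditional entropy of $f(x)$ given $x$, which is at most $\ln(kK^{k-1}N)=L+O(1)$.

Summing over the three components and using $\beta k=\varepsilon/4$ gives (5). ∎

Applying (5) to the pointwise mutual information $S_{ij}=\ln\frac{p(i,j)}{p_ip_j}$ yields

$$\mathrm{MI}\le(1+\varepsilon/4)\,\eta L+O(1).\tag{6}$$

*Proof of (a) and (b).* By the definition of $d$, the configuration $\Gamma(K,N)$ has a $(1/L)$-realization of rank at most $d$. Multiply it by $L$ and factor it. This gives vectors $\mathbf a_u,\mathbf a_f\in\mathbb R^d$ with $|\mathbf a_u^\top\mathbf a_f-L|\le1$ on incident pairs and $\mathbf a_u^\top\mathbf a_f\le1$ on other pairs.

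Take the reflection model of type $(d,d)$ with

$$\mathbf w_u=\tfrac1{\sqrt2}(\mathbf a_u,\mathbf a_u),\qquad\mathbf w_f=\tfrac1{\sqrt2}(\mathbf a_f,-\mathbf a_f),\qquad\mathbf w_\star=\mathbf 0.$$

Then $M_{uf}=M_{fu}=\mathbf a_u^\top\mathbf a_f$, and all other entries vanish. By (3), the words incident to any given word have total probability at most $1/N$. Therefore $Z_j\le e+e^{L+1}/N=2e$, and

$$\mathrm{MI}\ge G\ge\eta(L-1)-\ln(2e).\tag{7}$$

Together with (6), this proves (a) and $\mathrm{MI}\ge1/\varepsilon$ for large $N$.

For (b), put $\mathbf c_u=\mathbf a_u$ and $\mathbf w_f=\mathbf a_f$, and set all other vectors to zero. Again $Z_j\le2e$. One order of each incident pair contributes, so $G\ge\eta(L-1)/2-\ln(2e)$. Now use (6). ∎

### 2.5 Models of small index gain almost nothing

*Proof of (c).* Suppose that $\operatorname{ind}(\mathbf M)<d$ and $G>\varepsilon\,\mathrm{MI}$. Put

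$$S_{ij}=\ln\frac{q(i\mid j)}{p_i},\qquad T_{ij}=\frac{S_{ij}+S_{ji}}{2L},\qquad X_{ij}=T_{ij}-T_{i\star}-T_{\star j}+T_{\star\star}.$$

The biases and normalizing constants cancel in $\mathbf X$, so that

$$X_{ij}=\frac1{2L}(\mathbf e_i-\mathbf e_\star)^\top(\mathbf M+\mathbf M^\top)(\mathbf e_j-\mathbf e_\star).$$

Hence $\operatorname{ind}(\mathbf X)<d$.

*Step 1: background and diagonal scores are controlled.* Since $G>0$, (5) gives $\sum p(i,j)S^-_{ij}\le2\eta L$ for large $N$. The background has weight at least $2/3$, so with (4) we get

$$\mathrm E_0|T|\le4\eta,\qquad \mathrm E_2|T|\le3/\beta.\tag{8}$$

In particular, the $\lambda\otimes\lambda$-means of $|T|$ over the seven background pairs of classes sum to at most $28\eta$. It follows that $|X_{fg}|$ has mean at most $28\eta$ under $\nu\otimes\nu$. It also follows that $|X_{ii}|$ has mean at most $6/\beta+28\eta\le7/\beta$ under each of $\mu$ and $\nu$.

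Discard all points and curves with $|X_{ii}|>\Lambda-2$. By Markov's inequality, they have measure at most $\varepsilon/50$ in each class. Apply Lemma 4 to the full $\mathcal F\times\mathcal F$ block of $\mathbf X$, and discard the further fraction $2\kappa=\varepsilon/50$ or less of the curves that it specifies. All surviving points $u$ and curves $f,g$ satisfy

$$|X_{uu}|\le\Lambda-2,\qquad|X_{fg}|\le\Lambda.\tag{9}$$

*Step 2: many incidences have nearly the same positive score.* By (7), $G\ge\varepsilon\eta L-O(1)$. By (4), background and repetition contribute at most $\varepsilon\eta L/4+O(1)$ to $G$. Thus $\mathrm E_\pi T\ge3\varepsilon/4-o(1)$. Also $\mathrm E_\pi(T-1)^+=o(1)$, by (4) and convexity. The pointwise inequality

$$T\le\varepsilon/4+2\cdot\mathbf 1\{\varepsilon/4\le T\le2\}+2(T-1)^+$$

now gives $\pi(\varepsilon/4\le T\le2)\ge\varepsilon/5$ for large $N$.

Pairs containing a discarded word have $\pi$-measure at most $3\varepsilon/50$, so measure at least $\varepsilon/10$ remains. Cut $[\varepsilon/4,2]$ into at most $3/\tau$ intervals of length at most $\tau$. We obtain $\theta\ge\varepsilon/4$ and a set $\mathcal E$ of incident pairs of surviving words such that

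$$\pi(\mathcal E)\ge\delta,\qquad|T_{uf}-\theta|\le\tau\ \text{ on }\mathcal E.$$

*Step 3: some copy of $\Gamma_1$ has no exceptional scores.* Take the random copy of $\Gamma_1$ given by Lemma 3. We claim that with positive probability

- $T_{uf}\le\tau$ for all its non-incident pairs;
- $|T_{uv}|\le\tau$ for all its distinct points $u,v$;
- $|T_{i\star}|\le\tau$ for all its words $i$.

By convexity and (4), $\sum\lambda_i\lambda_je^{LT_{ij}}\le16$. So the first condition fails with probability at most $16Bn_Un_FN^{-\tau}=o(1)$. The other two consist of at most $(n_U+n_F)^2$ inequalities. By (8) and Markov's inequality, each fails with probability at most $28B\eta/\tau$. Their total failure probability is at most $\frac12$ by the choice of $\eta$, which proves the claim.

Fix such a copy. Note also that $|T_{\star\star}|\le28\eta\le\tau$.

*Step 4: the copy forces index $d$.* Restrict $\mathbf X$ to the copy and write it in the block form of Lemma 5, with points first. Every word of the copy belongs to a pair in $\mathcal E$, so (9) applies.

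The off-diagonal entries of $\mathbf X_1$ have absolute value at most $4\tau$, so $\|\mathbf X_1\|\le\Lambda-2+4\tau n_U\le\Lambda$. The entries of $\mathbf X_2$ lie in $[-\Lambda,\Lambda]$. Lemma 5 therefore gives $\mathbf C'$ of rank less than $d$ with

$$\|\mathbf C/\theta-\mathbf C'/\theta\|_F^2\le\frac{16(d+1)\Lambda^2}{\varepsilon^2}\,n_F=An_F.$$

On the other hand, $|C_{uf}-\theta|\le4\tau$ on incident pairs, and $C_{uf}\le4\tau$ on the others. Since $4\tau/\theta\le\gamma$, the matrix $\mathbf C/\theta$ is a $\gamma$-realization of $\Gamma_1$. This contradicts Lemma 2 and completes the proof of Theorem 1. ∎

## 3. Weight tying has no approximation guarantee

Theorem 1 concerns particular dimensions, but its consequence for weight tying holds in every dimension from nine on.

**Corollary 1.** *For every $m\ge9$ and $\varepsilon\in(0,1)$ there is a corpus with $\mathrm{MI}\ge1/\varepsilon$ on which some untied model of dimension $m$ has $G\ge(\frac12-\varepsilon)\,\mathrm{MI}$, while every linearly tied model of dimension $m$ has $G\le\varepsilon\,\mathrm{MI}$. For infinitely many $m$, the latter bound holds up to tied dimension $2m-1$.*

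*Proof.* Take $k=\lfloor m/3\rfloor\ge3$. Then $d\le3k\le m<4k\le2d$. Pad the model of Theorem 1(b) with zeros. Every linearly tied model of dimension below $2d$ has index below $d$, so Theorem 1(c) applies. For the last sentence, take $m$ to be any of the values $d$ in Theorem 1. ∎

The bound $2m-1$ cannot be raised. This follows from the standard symmetrization (1), which we spell out for our loss.

Given an untied model of dimension $m$ with gain $G$, put $S_{ij}=\ln(q(i\mid j)/p_i)$ and $\bar S_{ij}=(S_{ij}+S_{ji})/2$. By (1), the matrix $(\mathbf M+\mathbf M^\top)/2$ belongs to a reflection model of type $(m,m)$. With biases $(b_i-\ln Z_i)/2$, this model has gain

$$G-\sum_jp_j\ln\sum_ip_ie^{\bar S_{ij}}\ \ge\ G-\ln\sum_{i,j}p_ip_j\frac{e^{S_{ij}}+e^{S_{ji}}}2\ =\ G,$$

by two applications of Jensen's inequality.

For each $d$ in Theorem 1, this settles the worst case for every reflection type. With biases allowed, type $(l,l')$ retains the whole gain of untied dimension $d$ on every corpus if $\min(l,l')\ge d$. Otherwise no positive fraction of that gain can be guaranteed.

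## 4. Conclusion

Reflection in half the dimensions can be the only reflection that learns a noticeable part of a corpus. It cannot, however, be relied on to save parameters: in the worst case a linearly tied model needs as many vector coordinates as the untied one before it retains any fixed fraction of the gain.

Our results concern softmax likelihood, and we make no claim about negative sampling. The corpora obtained from Szemerédi's theorem are far too large for experiments, and they do not conflict with the good performance of tying on natural text. We locate the critical dimension only within $[2k,3k]$. It remains open which integers can serve as $d$, and whether the fraction $\frac12$ in Theorem 1(b) can be raised to $1$.
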